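# Minimax Decentralized Estimation of Gaussian Vector Autoregressions on Every Planar Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $K$ sensors observes one coordinate of a vector autoregression of order $p$ for $T$ steps, and each link between sensors may carry a prescribed number of bits. We ask how accurately the sensors can estimate their own regression coefficients. We consider stationary Gaussian models whose spectral density is bounded above and below, with $K\ge3$ and $p\le e^K$, and we allow interaction and shared randomness. We determine the minimax risk up to constant factors on every planar network, for all link budgets and all $T$. The worst node has squared error of order $\min\{1,Kp/\min(T,h)\}$, where $h$ is the edge expansion of the budgets. The total squared error is given by an explicit allocation problem over cuts. The lower bounds hold on every network. On nonplanar networks with fixed link rates and large $T$, we attain them within a factor $O(\log K)$, and within a constant factor if a fixed minor is excluded.

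## 1 INTRODUCTION

In a sensor network, the coordinates of a multivariate time series are recorded at different places. Learning how they depend on one another requires communication, and links are often a scarcer resource than data.

Xie, Wang, Bai, Ma and Zhong [20] studied this setting for the vector autoregressive (VAR) model on a network without a fusion center. Their *leverage score sampling* (LSS) keeps the time points with large regressors, and they showed that it improves on Bernoulli sampling. Their algorithm still delivers every coordinate to every node, and the network does not enter their error bounds. This leaves the underlying question open: *what accuracy can a given network support, and which method attains it?* We answer it, up to constants, for well-conditioned Gaussian models on all planar networks.

**Challenges:** First, a lower bound must cover interactive protocols that mix data at relays. It must also account for the dynamics, which carry information across a cut at no cost: the autocovariances on one side generally depend on the coefficients that link the two sides. Second, the total error can come from many bottlenecks of different sizes, so one cut does not suffice. Third, an optimal method must form and solve the Yule–Walker equations inside the network. When $T$ is moderate, no node can afford to receive even the sample covariance matrix.

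**Prior Work:** Xie, Bai and Ma [19] proved that LSS is D-optimal among samplers that look only at the current regressor, when that regressor is elliptical. Cros, Amblard and Manton [8] estimate a VAR from binary measurements sent to a central station. Neither paper gives a lower bound for general network protocols.

For independent samples held by two parties, Hadar and Shayevitz [11] and Hadar, Liu, Polyanskiy and Shayevitz [10] found the communication cost of estimating a correlation. Rahmani et al. [16] obtained nearly tight bounds for covariance matrices whose coordinates are split among agents. The information inequality of [10] is the starting point of our lower bound.

Cut bounds for computation on networks appear in [2]. Chattopadhyay et al. [5, 6] combine two-party lower bounds with flows and metric embeddings, typically losing logarithmic factors. Our result for nonplanar networks follows that pattern.

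Our planar method also has precedents. Multiplying matrices where rows and columns of a mesh meet goes back to Cannon [3]. Crossing routes are used for data lookup in sensor networks [18]. Our construction of such routes combines an extremal-cut argument in the style of [1] with the Okamura–Seymour theorem [15], which Chekuri, Khanna and Shepherd [7] used for planar routing.

**Paper Contributions:** For the Gaussian model class of Section 2, we prove the following.

1. We give minimax lower bounds for the worst-node error and the total error on every network and at every sample size (Theorem 5.1).
2. We attain both bounds within constant factors on every planar network and at every sample size (Theorem 5.2). The constants depend only on the conditioning of the model.
3. For fixed link rates and large $T$, we attain them within $O(\log K)$ on every connected network, and within a constant on networks that exclude a fixed minor (Theorem 5.3).

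On a square grid with unit-rate links, the optimal total error for large $T$ has order $K^{5/2}p/T$, while the asymptotic error of LSS is at least of order $K^3p/T$. The optimal method chooses its time points without looking at the data.

## 2 BACKGROUND

### 2.1 Notation

We write $'$ for the transpose, $^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Throughout,
$$K\ge3,\qquad 1\le p\le e^K,\qquad m=Kp,\qquad \varphi(x)=\min\{1,m/x\},\quad \varphi(0)=1 .$$
Positive constants $c,C,c_0,C_0,\dots$, and those implicit in $\asymp$, depend only on the number $\kappa$ below.

### 2.2 Vector Autoregressive Model

Let $y_t\in\mathbb R^K$ be the stationary solution of
$$y_t=\sum_{\ell=1}^p\Phi_\ell y_{t-\ell}+e_t,\qquad e_t\ \text{i.i.d. }N(0,\Psi),$$
where $A(z)=I-\sum_\ell\Phi_\ell z^\ell$ is invertible for $|z|\le1$. Put $x_t=(y_{t-1}',\dots,y_{t-p}')'$ and $B=[\Phi_1,\dots,\Phi_p]'$. The $j$-th column $\beta_j\in\mathbb R^m$ of $B$ holds the regression coefficients of node $j$.

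Write $\Gamma(\ell)=\mathbb E[y_ty_{t-\ell}']$, $\Gamma=\mathbb E[x_tx_t']$ and $H=\mathbb E[x_ty_t']$. The Yule–Walker equations are $\Gamma B=H$.

Fix $\kappa\ge2$. The class $\Theta$ consists of the pairs $(B,\Psi)$ whose spectral density $f(\omega)=\sum_\ell\Gamma(\ell)e^{-\mathrm i\ell\omega}$ satisfies $\kappa^{-1}I\preceq f(\omega)\preceq\kappa I$ for all $\omega$. On this class,
$$\kappa^{-1}I\preceq\Gamma\preceq\kappa I,\qquad \|\beta_j\|\le\kappa,\qquad \sup_{|z|=1}\|A(z)\|\le\kappa. \tag{1}$$
The second bound follows from $\beta_j'\Gamma\beta_j\le\kappa$, and the third from $AfA^*=\Psi\preceq\Gamma(0)\preceq\kappa I$.

### 2.3 Networks and Protocols

A network is a simple undirected graph $G$ on $\mathcal V=\{1,\dots,K\}$ with an integer budget $b_e\ge0$ on each edge. Let $b(\mathcal S)$ be the total budget of the edges leaving $\mathcal S$. We call $\mathcal S$ *small* if $1\le|\mathcal S|\le K/2$.

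Node $j$ observes $y_{j,1},\dots,y_{j,T}$. A *protocol* is a fixed schedule of one-bit transmissions that uses each edge $e$ at most $b_e$ times. Each bit is an arbitrary function of the sender's data, the bits it has received, and randomness shared by all nodes. Data-dependent sampling rules are covered once their decisions are encoded as bits.

At the end, node $j$ outputs $\hat\beta_j$, and $\hat B$ is the matrix with these columns. The minimax risks are
$$R_{\rm tot}=\inf\sup_\Theta\mathbb E\|\hat B-B\|_F^2,\qquad R_{\rm node}=\inf\sup_\Theta\max_j\mathbb E\|\hat\beta_j-\beta_j\|^2,$$
with infima over protocols. By (1), these losses are comparable to the excess one-step prediction errors on fresh data.

## 3 SAMPLE ALLOCATION FOR NETWORKED TIME SERIES

Suppose that node $i$ contributes $n_i$ readings, at about one bit each. The readings of a small set of nodes should be able to leave that set. This suggests the set of *allocations*
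$$\mathcal N=\Big\{n\in[0,T]^K:\ n(\mathcal S)\le b(\mathcal S)\text{ for every small }\mathcal S\Big\},\qquad n(\mathcal S)=\sum_{i\in\mathcal S}n_i .$$
Our rates are expressed through
$$\Lambda=\min_{n\in\mathcal N}\sum_{i=1}^K\varphi(n_i),\qquad h=\min_{\mathcal S\text{ small}}\frac{b(\mathcal S)}{|\mathcal S|}. \tag{2}$$
The largest constant allocation is $n_i\equiv\min(T,h)$.

Call an allocation *flat* if fewer than $K/8$ of its coordinates lie below its maximum $n_*$. Any allocation becomes flat when capped at its $\lceil K/8\rceil$-th smallest coordinate. This multiplies $\sum_i\varphi(n_i)$ by at most $9$.

### 3.1 Quantized Yule–Walker Estimation

We use subtractive dither [9]. To send $y$ with step $\tau$, a node sends the integer nearest to $y/\tau+D$, where $D$ is a fresh shared uniform variable on $[-\frac12,\frac12]$. The receiver subtracts $D$ and multiplies by $\tau$. The error is uniform on $[-\frac\tau2,\frac\tau2]$ and independent of $y$.

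Choose a set $\mathcal A$ of *active* nodes and sample sizes $N_i$ for $i\in\mathcal A$. Let $N_-$ and $N_+$ be the smallest and largest of these, and put $N_{ij}=\min(N_i,N_j)$. Let $z_{i,t}$ be $y_{i,t}$ after dithered quantization with step $1$. For $i,j\in\mathcal A$ and $0\le\ell\le p$, with $i\le j$ if $\ell=0$, define
$$\hat\gamma_{ij}(\ell)=\hat\gamma_{ji}(-\ell)=\frac1{N_{ij}}\sum_{t=p+1}^{p+N_{ij}}z_{i,t}z_{j,t-\ell}-\frac{1_{\{i=j,\ \ell=0\}}}{12}+\xi_{ij\ell}. \tag{3}$$
Here $\xi_{ij\ell}$ is the error of a second dithered quantization, with step $N_+^{-1/2}$.

These numbers give estimates $\hat\Gamma$ and $\hat H$ of the parts of $\Gamma$ and $H$ indexed by active nodes. The network will compute an approximation to $\tilde B=\hat\Gamma^{-1}\hat H$.

## 4 DECENTRALIZED ESTIMATION ON CROSSING PATHS

Formula (3) needs every two streams to meet, but different pairs may meet at different nodes. In a planar network, the cut conditions alone guarantee that this can be arranged.

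**Lemma 4.1.** *Let $G$ be planar and let $n\in\mathcal N$ be flat, with $n_*\ge64$. There are paths $P_1,\dots,P_K$, any two of which share a node, and nodes $v_j\in P_j$, such that all of the following can be sent with at most $12b_e$ bits on each edge $e$:*

- *$\lfloor n_j/64\rfloor$ bits from node $j$ to $v_j$, and as many back, for every $j$;*
- *$\lfloor n_*/64\rfloor$ bits over every edge of $P_j$, for every $j$.*

We call $v_j$ the *port* of node $j$. For each pair $\{i,j\}$ we fix a node of $P_i\cap P_j$ and call it their *crossing*. For $i=j$ we use $v_j$.

Suppose that the coordinates of a quantized vector are held by nodes of $P_j$. To *publish* it on $P_j$, send a packet of fixed length along the path and back, with each node appending its coordinates on the first pass. A packet that overflows is read as the zero vector.

**Algorithm 1** Crossing-Path Estimation

*Require:* active set $\mathcal A$, sample sizes $N_j$, and the paths of Lemma 4.1.

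1. Each active node $j$ sends $z_{j,1},\dots,z_{j,N_j+p}$ to its port, which publishes them on $P_j$.
2. For active $i$ and $j$, their crossing computes $\hat\gamma_{ij}(\ell)$ for $|\ell|\le p$. These values are published on $P_i$ and $P_j$.
3. For each active $j$, start from $\beta=0$ and repeat $\lceil4\kappa^2\log(N_+/m)\rceil$ times:
$$\beta\leftarrow\beta+(\hat H_{\cdot j}-\hat\Gamma\beta)/(2\kappa).$$
The crossing of $i$ and $j$ computes the $p$ coordinates that belong to node $i$ and rounds them to multiples of $N_+^{-1/2}$. The new vector is published on $P_j$.
4. Port $v_j$ pads the result with zeros and projects it onto the ball of radius $\kappa$. It rounds to multiples of $N_j^{-1/2}$ and sends the vector to node $j$, which outputs it. Inactive nodes output $0$.

Step 3 is possible because the values published on $P_i$ in Step 2 determine all $p$ rows of $\hat\Gamma$ and $\hat H$ that belong to node $i$. The nodes need common time stamps for their readings. Message delays do not affect the output.

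## 5 THEORETICAL JUSTIFICATION

The assumptions of Section 2 are in force. All proofs are in the Supplementary Material.

**Theorem 5.1.** *For every network and every $T\ge1$,*
$$R_{\rm tot}\ge c\Lambda,\qquad R_{\rm node}\ge c\,\varphi(\min(T,h)).$$

Our main result is that these bounds are attained on planar networks.

**Theorem 5.2.** *For every planar network, with arbitrary budgets, and every $T\ge1$,*
$$R_{\rm tot}\asymp\min_{n\in\mathcal N}\sum_{i=1}^K\min\Big\{1,\frac{Kp}{n_i}\Big\},\qquad R_{\rm node}\asymp\min\Big\{1,\frac{Kp}{\min(T,h)}\Big\}.$$
*Each rate is attained by Algorithm 1 with suitable sample sizes.*

On other networks we let the role of fusion center rotate among the nodes. This works once the stream is long enough.

**Theorem 5.3.** *Let $G$ be connected and let $b_e=\lfloor r_eT\rfloor$ for fixed rates $r_e>0$. For all sufficiently large $T$,*
$$R_{\rm tot}\le Cg\Lambda,\qquad R_{\rm node}\le Cg\,\varphi(\min(T,h)),$$
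*where $g=O(\log K)$. If $G$ excludes a fixed graph as a minor, $g$ may be taken to depend only on that graph. In these protocols every node learns all of $\hat B$.*

**Remark 1.** The centralized risks have order $K\varphi(T)$ and $\varphi(T)$. By Theorem 5.2, a planar network matches them as soon as every small set can export a constant number of bits per member and per time step.

## 6 EXAMPLES

Let every link carry one bit per time step, so that $b_e=T$. Suppose the minimum defining $h$ is attained, up to a constant factor, by a set containing a constant fraction of the nodes. Then half of that set has $n_i=O(h)$ in every allocation, so $\Lambda$ has order $K\varphi(\min(T,h))$. This gives the following rates.

| Network | Order of $h$ | Order of $R_{\rm tot}$ | Range |
|---|---|---|---|
| Path | $T/K$ | $K\min\{1,K^2p/T\}$ | all $T$ |
| Square grid | $T/\sqrt K$ | $K\min\{1,K^{3/2}p/T\}$ | all $T$ |
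| Star | $T$ | $K\min\{1,Kp/T\}$ | all $T$ |
| Bounded-degree expander | $T$ | between $K^2p/T$ and $K^2p\log K/T$ | large $T$ |

**Comparison with LSS.** In LSS, every node holds each selected $x_t$ in full. Suppose generously that selection is free and that one bit conveys a reading exactly. On a network of bounded degree, the sampling rate must still satisfy $q=O(1/K)$.

By [20, Theorem 5.1] and rotational symmetry, the limiting covariance of $\sqrt T\,\mathrm{vec}(\hat B-B)$ is $\Psi\otimes(\tau\Gamma)^{-1}$. Here $\tau=m^{-1}\mathbb E[\chi_m^21_{\{\chi_m^2>r^2\}}]$ and $q=\Pr(\chi_m^2>r^2)$. Jensen's inequality and $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$ give
$$\tau\le q\Big(2\log2+\frac{4\log(1/q)}m\Big)=O(1/K).$$
The trace of the limiting covariance is therefore at least of order $K^3p$. This matches the minimax order on a path. It is too large by a factor of order $\sqrt K$ on a grid, and at least $K/\log K$ on an expander.

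## 7 CONCLUSION

For well-conditioned Gaussian autoregressions, the cuts of a planar network determine the minimax error up to constants at every sample size.

Two gaps remain on general networks. We do not know whether the factor $\log K$ in Theorem 5.3 is necessary. We also have no matching upper bound for short streams, where our approach requires distributed matrix multiplication, which is difficult even on the complete graph [4]. Finally, our lower bounds are worst-case statements, and particular models may be easier to learn.

## SUPPLEMENTARY MATERIAL

We use the following *net bound* twice. Let $M(\omega)$ be a matrix trigonometric polynomial of degree at most $p$, with at most $K$ rows and columns. Then $\sup_\omega\|M(\omega)\|\le4\max|u^*M(\omega)v|$, where the maximum is over a fixed set of at most $e^{CK}$ triples $(u,v,\omega)$ with $u,v$ unit vectors. To see this, take $\frac14$-nets for $u$ and $v$. By Bernstein's inequality for trigonometric polynomials, a grid of $O(p)$ frequencies suffices, and $p\le e^K$.

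### A Proof of Theorem 5.1

We use the following result of [10, inequality (10), from Theorems 4 and 5]. Two parties hold $X$ and $Y$, which consist of i.i.d. pairs of standard Gaussians with correlation $\rho$. They exchange at most $b$ bits interactively. Let $P$ be the joint law of $X$, the transcript and the shared randomness. Let $P^\circ$ be the same law when $X$ and $Y$ are made independent. Then
$$\mathrm{KL}(P\,\|\,P^\circ)\le\rho^2b. \tag{4}$$

The bound extends to any jointly Gaussian $X,Y$ whose canonical correlations are at most $\rho$. Indeed, the parties can produce such vectors from $\rho$-correlated pairs by local linear maps and independent noise. Applied to independent pairs, the same maps produce the product of the marginals.

**Lemma A.1.** *Let $\mathcal L_1,\dots,\mathcal L_r$ be disjoint nonempty sets whose union is small. Let $\lambda_k\ge0$ satisfy*
$$\min\{b(\mathcal L_k),T|\mathcal L_k|\}\le\lambda_k|\mathcal L_k|,\qquad\sum_k\varphi(\lambda_k)\le2 .$$
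*There is a prior on $\Theta$ under which every protocol satisfies, for every $k$,*
$$\mathbb E\sum_{j\in\mathcal L_k}\|\hat\beta_j-\beta_j\|^2\ge c|\mathcal L_k|\varphi(\lambda_k).$$

*Proof.* Let $\mathcal W$ be the complement of the union, so $|\mathcal W|\ge\max(2,K/2)$. In $\mathcal L_k$ choose $s_k=\lceil|\mathcal L_k|/2\rceil$ nodes, called *receivers*. Then $|\mathcal W|-s_k\ge\lfloor|\mathcal W|/2\rfloor\ge K/6$, and so
$$d_k:=s_k(|\mathcal W|-s_k)p\ge m|\mathcal L_k|/12 .$$

*Packing.* Identify $\sigma\in\{\pm1\}^{d_k}$ with an $s_k\times(|\mathcal W|-s_k)$ matrix polynomial $\sigma(z)=\sum_{\ell=1}^p\sigma_\ell z^\ell$. By Hoeffding's inequality and the net bound, at least half of all $\sigma$ satisfy $\sup_{|z|=1}\|\sigma(z)\|\le C_0\sqrt m$.

A Hamming ball of radius $d_k/4$ contains at most a fraction $e^{-d_k/8}$ of the cube. Among these $\sigma$ we can therefore choose $M_k\ge\max\{2,e^{d_k/8}/2\}$ elements at mutual distance at least $d_k/4$. The bound $2$ comes from a pair $\pm\sigma$. In particular,
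$$\log M_k\ge d_k/16\ge m|\mathcal L_k|/192 .$$

*Hiding $\sigma$ from the marginals.* The matrix Fejér–Riesz theorem [12] factors a trigonometric polynomial with real matrix coefficients that is positive definite on the circle as $QQ^*$, where $Q$ is a real square matrix polynomial of the same degree. Hence there is $Q_\sigma$ of degree at most $p-1$ with $Q_\sigma Q_\sigma^*=I-\sigma\sigma^*/(4C_0^2m)$ on the circle. Put $\eta_k^2=\varphi(\lambda_k)/480$ and
$$F_k(z)=\eta_k\Big[\frac{\sigma(z)}{2C_0\sqrt m},\ zQ_\sigma(z)\Big].$$
This is an $s_k\times|\mathcal W|$ filter with lags $1,\dots,p$. It satisfies $F_kF_k^*=\eta_k^2I$ on the circle for every $\sigma$.

Draw $\sigma^{(k)}$ uniformly from the $k$-th packing, independently over $k$, and take $\Psi=I$. The receivers in $\mathcal L_k$ observe their own noise plus $F_k$ applied to the streams in $\mathcal W$. All other nodes observe only their noise.

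Then $A(z)=I-F(z)$, where $F(z)^2=0$ and $\|F(z)\|^2\le\sum_k\eta_k^2\le1/16$ on the circle. Thus $A^{-1}=I+F$ and $\frac12I\preceq f\preceq2I$. The prior is supported on $\Theta$.

*Information.* Fix $k$ and condition on the other indices. Let $X$ be the data in $\mathcal L_k$ and $Y$ the remaining data. The law of $Y$ does not involve $\sigma^{(k)}$. Neither does the law of $X$, because $F_kF_k^*$ is constant.

Moreover, $X$ is a signal with covariance at most $\eta_k^2I$, plus standard noise independent of the signal and of $Y$. So the canonical correlations of $X$ and $Y$ are at most $\eta_k$.

The outputs in $\mathcal L_k$ are functions of $X$, the shared randomness, and at most $b(\mathcal L_k)$ bits that cross the cut. The reference law $P^\circ$ in (4) is the same for all $\sigma^{(k)}$. Hence the mutual information $I_k$ between $\sigma^{(k)}$ and these outputs is at most $\eta_k^2b(\mathcal L_k)$.

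We may also compare the full data with the model in which $F_k=0$, conditionally on the entire streams in $\mathcal W$. This gives $I_k\le Ts_k\eta_k^2/2$. Together,
$$I_k\le\eta_k^2\lambda_k|\mathcal L_k|\le m|\mathcal L_k|/480\le0.4\log M_k .$$

By Fano's inequality, recovering $\sigma^{(k)}$ with probability at least $0.9$ would require $I_k\ge0.9\log M_k-0.33>0.4\log M_k$. So nearest-neighbor decoding from the outputs fails with probability at least $0.1$. Distinct indices give coefficients at squared distance at least $d_k\eta_k^2/(4C_0^2m)\ge c|\mathcal L_k|\varphi(\lambda_k)$. The lemma follows. ∎

*Proof of Theorem 5.1.* For $R_{\rm node}$, apply Lemma A.1 to one set attaining $h$, with $\lambda=\min(T,h)$, and average over its members.

For $R_{\rm tot}$, we construct an allocation whose cost is bounded by Lemma A.1. Call a small set *tight* if $n(\mathcal S)=b(\mathcal S)$. Start from $n=0$ and raise all coordinates at the same speed, freezing a coordinate once it belongs to a tight set. Stop at the first level $n_*$ at which either $n_*=T$ or some tight set has more than $K/4$ elements. The result lies in $\mathcal N$.

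Apply Lemma A.1 with $\lambda=n_*$ to that tight set, or to any set of size $\lfloor K/2\rfloor$ if $n_*=T$. This gives
$$K\varphi(n_*)\le CR_{\rm tot}. \tag{5}$$

Before stopping, any two tight sets have size at most $K/4$, so their union is small. Submodularity of the cut function and feasibility of $n$ show that the union is tight. It therefore has size at most $K/4$ as well. Consequently, for $\lambda<n_*$, the set $\{i:n_i\le\lambda\}$ is empty or tight, and has at most $K/4$ elements.

For the integers $a\ge0$ with $2^am<n_*$, let $\mathcal F_a=\{i:n_i\le2^am\}$. Tightness gives $b(\mathcal F_a)\le2^am|\mathcal F_a|$. A node that first appears in $\mathcal F_a$ has $\varphi(n_i)\le2^{1-a}$. A node in none of these sets has $\varphi(n_i)\le2\varphi(n_*)$. If all the sets are empty, (5) finishes the proof.

Otherwise, let $a_1$ be the first index with $\mathcal F_{a_1}\ne\emptyset$. Let $a_{k+1}$ be the first index with $|\mathcal F_{a_{k+1}}|\ge2|\mathcal F_{a_k}|$, for as long as one exists. Put $\mathcal L_1=\mathcal F_{a_1}$ and $\mathcal L_k=\mathcal F_{a_k}\setminus\mathcal F_{a_{k-1}}$ for $k\ge2$.

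Then $|\mathcal L_k|\ge|\mathcal F_{a_k}|/2$. An edge leaving $\mathcal L_k$ leaves $\mathcal F_{a_k}$ or $\mathcal F_{a_{k-1}}$, so $b(\mathcal L_k)\le\lambda_k|\mathcal L_k|$ with $\lambda_k=2^{a_k+2}m$. Since $\sum_k\varphi(\lambda_k)\le1/2$, Lemma A.1 gives $\sum_k|\mathcal L_k|\varphi(\lambda_k)\le CR_{\rm tot}$.

Fewer than $2|\mathcal F_{a_k}|\le4|\mathcal L_k|$ nodes first appear at an index in $[a_k,a_{k+1})$, where the last interval is unbounded. Each has $\varphi(n_i)\le8\varphi(\lambda_k)$. Therefore
$$\Lambda\le\sum_i\varphi(n_i)\le2K\varphi(n_*)+32\sum_k|\mathcal L_k|\varphi(\lambda_k)\le CR_{\rm tot}.\qquad∎$$

### B Proof of Lemma 4.1

We use the Okamura–Seymour theorem [15]. Consider a plane graph with integer capacities, and integer demands between nodes that all lie on one face. If every cut has capacity at least the demand that it separates, then the demands can be routed by a half-integral flow on paths.

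*Step 1: an extremal cut.* Add edges of budget zero to make $G$ a triangulation. It is then 2-connected and has fewer than $3K$ edges. Put $u=\lfloor n_*/64\rfloor$ and $w_e=\lfloor b_e/u\rfloor$. Write $w(\mathcal S)$ for the weight leaving $\mathcal S$, and $w(\mathcal S,\mathcal S')$ for the weight between disjoint sets.

Call $\mathcal S$ *balanced* if $K/4\le|\mathcal S|\le3K/4$. By flatness, the smaller side of a balanced cut contains at least $K/8$ nodes with $n_i=n_*$. Hence
$$w(\mathcal S)\ge\frac{Kn_*}{8u}-3K\ge5K\qquad\text{for balanced }\mathcal S. \tag{6}$$

A *bond* is a cut with both sides connected. A 2-connected graph has an ordering of its nodes in which every initial and final segment is connected (an $st$-numbering), so a balanced bond exists. Choose one of least weight, and let $\mathcal U$ be a side with $|\mathcal U|\ge K/2$.

For $\mathcal S\subseteq\mathcal U$ put $t(\mathcal S)=w(\mathcal S,\mathcal V\setminus\mathcal U)$. If $\mathcal U$ is partitioned into connected sets $\mathcal U_1,\mathcal U_2$ with $|\mathcal U_1|\ge K/4$, then
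$$w(\mathcal U_1,\mathcal U_2)\ge t(\mathcal U_2). \tag{7}$$
This is trivial if $t(\mathcal U_2)=0$. Otherwise $\mathcal U_2$ is adjacent to $\mathcal V\setminus\mathcal U$, so $\mathcal U_1$ defines a balanced bond. Minimality gives $t(\mathcal U_1)+w(\mathcal U_1,\mathcal U_2)\ge t(\mathcal U)$, which is (7).

*Step 2: the paths.* Contract the connected set $\mathcal V\setminus\mathcal U$ to a node $o$ and delete loops. Replace each edge $e$ at $o$ by $w_e$ parallel edges. By (6), we can choose $2K$ of them. List these in their cyclic order around $o$, and let $v_1,\dots,v_{2K}\in\mathcal U$ be their other ends, which need not be distinct. These nodes lie on one face of $G[\mathcal U]$.

Place a unit demand between $v_j$ and $v_{K+j}$ for each $j\le K$. It suffices to check the cut condition on bonds of $G[\mathcal U]$. Indeed, every cut is an edge-disjoint union of bonds, and a pair separated by the cut is separated by one of them. For a bond $(\mathcal U_1,\mathcal U_2)$ with $|\mathcal U_1|\ge|\mathcal U_2|$, the separated demand is at most $t(\mathcal U_2)$, and (7) applies.

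Take a half-integral routing, and let $P_j$ be one path used by the $j$-th demand. Each edge $e$ lies on at most $2w_e$ of these paths.

The path $P_j$ and its two edges to $o$ form a simple closed curve. Two such curves cross at $o$, because their edges alternate there. By the Jordan curve theorem they meet again, so the two paths share a node.

*Step 3: small sets contain few ports.* Let $\pi(\mathcal S)$ count the indices $j\le K$ with $v_j\in\mathcal S$. We claim that
$$\pi(\mathcal S)\le w(\mathcal S)\qquad\text{if }|\mathcal S|\le K/2. \tag{8}$$
For $|\mathcal S|\ge K/4$ this follows from (6). Otherwise it suffices to show $\pi(\mathcal S_0)\le w(\mathcal S_0,\mathcal U\setminus\mathcal S_0)$ for each component $\mathcal S_0$ of $G[\mathcal S\cap\mathcal U]$, and then sum.

Let $\mathcal C$ range over the components of $G[\mathcal U\setminus\mathcal S_0]$. Each set $\mathcal U\setminus\mathcal C$ is connected. If some $|\mathcal C|\ge K/4$, then (7) gives
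$$w(\mathcal S_0,\mathcal C)\ge t(\mathcal U\setminus\mathcal C)\ge\pi(\mathcal S_0).$$
If not, then (7) with $\mathcal U_2=\mathcal C$ gives $w(\mathcal S_0,\mathcal C)\ge t(\mathcal C)$ for every $\mathcal C$. Summing, and noting that $\mathcal U\setminus\mathcal S_0$ is balanced,
$$2w(\mathcal S_0,\mathcal U\setminus\mathcal S_0)\ge w(\mathcal U\setminus\mathcal S_0)\ge5K .$$
This proves (8).

*Step 4: reaching the ports.* Give node $j$ a supply of $\lfloor n_j/64\rfloor\le u$ bits, and let each of the $K$ ports absorb up to $u$ bits. The supply in any set $\mathcal S$ is at most $b(\mathcal S)+u\pi(\mathcal S)$. For small $\mathcal S$ this holds because $n\in\mathcal N$. For larger $\mathcal S$, (8) gives
$$Ku=u\pi(\mathcal S)+u\pi(\mathcal V\setminus\mathcal S)\le u\pi(\mathcal S)+b(\mathcal S).$$
By the integral max-flow min-cut theorem, all bits can reach ports with load at most $b_e$ on each edge.

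A bit from node $j$ that arrives at port $i$ then follows $P_i$ to the crossing, and $P_j$ to $v_j$. Each path carries at most $2u$ such bits, which adds at most $4uw_e\le4b_e$ to edge $e$. Delivery thus costs $5b_e$, and the return trip costs the same. Sending $u$ further bits along every path costs $2b_e$. The total is $12b_e$. ∎

### C Proofs of Theorems 5.2 and 5.3

Let $\Delta(\ell)$ be the matrix with entries $\hat\gamma_{ij}(\ell)-\Gamma_{ij}(\ell)$ for $i,j\in\mathcal A$. Put
$$\zeta=\sup_\omega\Big\|\sum_{|\ell|\le p}\Delta(\ell)e^{-\mathrm i\ell\omega}\Big\|,\qquad\mathcal E=\{\zeta\le1/(2\kappa)\}.$$
Let $\mathcal D=\mathcal V\setminus\mathcal A$. When comparing $\tilde B$ with $B$, we pad it with zeros.

**Lemma C.1.** *Suppose $N_-\ge C_1m$ for a sufficiently large $C_1$. Then $\Pr(\mathcal E^c)\le Cp/N_-$. On $\mathcal E$ we have $(2\kappa)^{-1}I\preceq\hat\Gamma\preceq2\kappa I$, and*
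$$\mathbb E\big[1_{\mathcal E}\|\tilde B-B\|_F^2\big]\le C\Big(|\mathcal D|+\sum_{i\in\mathcal A}\frac m{N_i}\Big).$$
*If $\mathcal D=\emptyset$, then also $\mathbb E[1_{\mathcal E}\|\tilde B-B\|^2]\le Cm/N_-$. The same statements hold if $\xi$ is omitted from (3).*

*Proof.* The vector $z$ of quantized readings is the image of independent standard Gaussian and uniform variables under a linear map of norm at most $\sqrt{\kappa+1}$. The Hanson–Wright inequality [17] therefore gives, for any matrix $W$,
$$\Pr\big(|z'Wz-\mathbb Ez'Wz|>x\big)\le C\exp\Big(-c\min\Big\{\frac{x^2}{\|W\|_F^2},\frac x{\|W\|}\Big\}\Big).$$
The estimates (3) are unbiased, so in particular
$$\mathbb E\Delta_{ij}(\ell)^2\le C/N_{ij}. \tag{9}$$

Fix unit vectors $u,v$ and a frequency $\omega$. Apart from the $\xi$ terms, $u^*\sum_\ell\Delta(\ell)e^{-\mathrm i\ell\omega}v$ is a centered quadratic form in $z$. Its matrix is a sum of $2p+1$ matrices with disjoint supports, one for each lag.

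Each of these has squared Frobenius norm $\sum_{ij}|u_iv_j|^2/N_{ij}\le1/N_-$. After a time shift, each is block diagonal in time, with blocks of norm at most $1/N_-$. Hence $\|W\|$ and $\|W\|_F^2$ are at most $3p/N_-$.

The $\xi$ terms form a sub-Gaussian sum with variance proxy at most $Cp/N_+$. The net bound yields
$$\Pr(\zeta>x)\le\exp\big(CK-c(N_-/p)\min(x^2,x)\big).$$
For large $C_1$, it follows that $\Pr(\mathcal E^c)\le e^{-cN_-/p}\le Cp/N_-$ and $\mathbb E\zeta^2\le Cm/N_-$.

Use subscripts to select the rows and columns belonging to sets of nodes. The errors $\hat\Gamma-\Gamma_{\mathcal{AA}}$ and $\hat H-H_{\mathcal{AA}}$ are submatrices of a block Toeplitz operator of norm $\zeta$. With (1), this gives the bounds on $\hat\Gamma$. On $\mathcal E$, the Yule–Walker equations give
$$\tilde B_{\mathcal{AA}}-B_{\mathcal{AA}}=\hat\Gamma^{-1}\big(Z+\Gamma_{\mathcal{AD}}B_{\mathcal{DA}}\big),\qquad Z=(\hat H-H_{\mathcal{AA}})-(\hat\Gamma-\Gamma_{\mathcal{AA}})B_{\mathcal{AA}}.$$

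Write $A(z)=\sum_{\ell=0}^pA_\ell z^\ell$. The $\ell$-th block of $Z$ is $\sum_{\ell'=0}^p\Delta(\ell'-\ell)(A_{\ell'})_{\mathcal{AA}}'$. These blocks are distinct Fourier coefficients of
$$\Big(\sum_{|a|\le p}\Delta(a)e^{-\mathrm ia\omega}\Big)A_{\mathcal{AA}}(e^{-\mathrm i\omega})^*.$$
By Parseval's identity and (1), $\|Z\|\le\kappa\zeta$. This proves the operator norm bound when $\mathcal D=\emptyset$. In the same way, using (9),
$$\mathbb E\|Z\|_F^2\le\kappa^2\sum_{|\ell|\le p}\mathbb E\|\Delta(\ell)\|_F^2\le Cp\sum_{i,j\in\mathcal A}\Big(\frac1{N_i}+\frac1{N_j}\Big)\le C\sum_{i\in\mathcal A}\frac m{N_i}.$$

It remains to bound the coefficients of inactive nodes. The $p$ rows of $B$ that belong to node $i$ are the $i$-th columns of $\Phi_1,\dots,\Phi_p$. Their total squared norm is at most $\kappa^2$, again by Parseval and (1). Also $\|\beta_i\|\le\kappa$. So the rows and columns of $B$ that belong to $\mathcal D$ have total squared norm at most $2\kappa^2|\mathcal D|$. Since $\|\Gamma_{\mathcal{AD}}\|\le\kappa$, the Frobenius bound follows. ∎

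*Proof of Theorem 5.2.* The lower bounds are Theorem 5.1. For the upper bounds, choose a flat $n\in\mathcal N$. For $R_{\rm tot}$ take one with $\sum_i\varphi(n_i)\le9\Lambda$. For $R_{\rm node}$ take $n_i\equiv\min(T,h)$.

*Sample sizes.* Let $\mathcal A=\{i:n_i\ge C_2m\}$ and $N_i=\lfloor c_0n_i\rfloor$. We first choose $c_0\le1/2$ small, as specified below. We then choose $C_2\ge1536$ so large that $N_-\ge C_1m$. In particular $N_i+p\le T$.

Inactive nodes have $\varphi(n_i)\ge1/C_2$. If $\mathcal A$ is empty, the output $0$ suffices by (1). Otherwise, set the inactive coordinates of $n$ to zero, which preserves flatness.

A planar graph has fewer than $3K$ edges. So the reduced budgets $b_e'=\lfloor b_e/12\rfloor$ satisfy
$$b'(\mathcal S)\ge n(\mathcal S)/12-3K\ge n(\mathcal S)/24$$
for every small $\mathcal S$ with $n(\mathcal S)>0$. Apply Lemma 4.1 to $b'$ and $n/24$. Within the original budgets, each active node $j$ can then exchange $\lfloor n_j/1536\rfloor$ bits each way with its port, and each path can carry $\lfloor n_*/1536\rfloor$ bits.

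*The iteration.* On $\mathcal E$, and in the absence of overflow, the map in Step 3 is a contraction with factor $1-1/(4\kappa^2)$. Its fixed point is the $j$-th column of $\tilde B$, which has norm at most $C$. Each rounding moves the iterate by at most $\sqrt{m/N_+}$. Hence all iterates have norm at most $C$, and the last is within $C\sqrt{m/N_+}$ of the fixed point.

*Packet lengths.* An integer $k$ has a self-delimiting code of length $O(\log(2+|k|))$. By concavity, a vector in $\mathbb R^d$ of norm at most $L$, quantized with step $\tau$, takes at most
$$Cd\log\big(2+L/(\tau\sqrt d)\big)$$
bits.

Let $\mathcal E'$ be the event that the first $N_j+p$ readings of every active node $j$ have squared norm at most $CN_j$. Gaussian concentration gives $\Pr(\mathcal E'^c)\le Ke^{-cN_-}\le C/N_-$. On $\mathcal E'$, Step 1 needs at most $CN_j$ bits for node $j$.

On $\mathcal E$, the at most $3m$ numbers published on a path in Step 2 have Euclidean norm at most $\kappa+\zeta$, by Parseval. The iterates in Step 3 are bounded as shown above. So Steps 2 and 3 together need at most
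$$Cm\log^2(2+N_+/m)\le CN_+$$
bits on each path. Step 4 always needs at most $Cm\log(2+N_j/m)\le CN_j$ bits.

Fix the packet lengths accordingly. These constants do not depend on $c_0$, so all packets fit the budgets when $c_0$ is small enough. No packet overflows on $\mathcal E\cap\mathcal E'$.

*Risk.* Since $\|\beta_j\|\le\kappa$, the projection in Step 4 does not increase the error. On $\mathcal E\cap\mathcal E'$, every active node therefore satisfies
$$\|\hat\beta_j-\beta_j\|\le\|\tilde B_{\cdot j}-\beta_j\|+C\sqrt{m/N_j}.$$
The complementary event has probability at most $Cp/N_-$, and the error of each node is always at most $2\kappa+1$. That event contributes at most $CKp/N_-=Cm/N_-$ to the total risk. By Lemma C.1,
$$\mathbb E\|\hat B-B\|_F^2\le C\Big(|\mathcal D|+\sum_{i\in\mathcal A}\frac m{N_i}\Big).$$
For the first choice of $n$, this is at most $C\Lambda$.

For the constant allocation, $\mathcal D=\emptyset$. The operator norm bound of Lemma C.1 then gives $\mathbb E\|\hat\beta_j-\beta_j\|^2\le C\varphi(\min(T,h))$ for every $j$. ∎

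*Proof of Theorem 5.3.* We use the flow–cut theorem for product demands. Give the nodes weights $a_i>0$, and place demand $a_ia_j/a(\mathcal V)$ on each pair. Suppose that every cut has capacity at least the demand that it separates. Then a fraction $1/g$ of all demands can be routed simultaneously, where $1\le g=O(\log K)$ [14]. On graphs that exclude a fixed minor, $g$ can be taken to depend only on that minor [13].

Let $r(\mathcal S)$ be the total rate leaving $\mathcal S$. Consider the vectors $a\in(0,1]^K$ with $a(\mathcal S)\le r(\mathcal S)$ for all small $\mathcal S$.

For $R_{\rm tot}$, choose $a$ to minimize $\sum_i1/a_i$. Every $n\in\mathcal N$ either has a coordinate at most $m$ or gives such a vector $n/T$. Hence $\Lambda\ge(m/T)\sum_i1/a_i$ for large $T$. Now flatten $a$, at a cost of a factor at most $9$.

For $R_{\rm node}$, choose the largest constant vector $a$. Then $\varphi(\min(T,h))\ge m/(Ta_1)$ for large $T$.

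In both cases, the demand separated by a small set $\mathcal S$ is at most $a(\mathcal S)\le r(\mathcal S)$. Call the nodes of maximal weight *hosts*. There are at least $7K/8$ of them, and the flow connects node $i$ to each other host at rate at least $a_i/(gK)$.

Make all nodes active, with $N_i=\lfloor c_0a_iT/g\rfloor$. Cut the time axis into blocks of length $\lfloor\sqrt T\rfloor$ and assign the blocks to the hosts cyclically. Node $i$ sends each block of its first $N_i+p$ quantized readings, together with the $p$ preceding readings, to the host of that block.

With $C\sqrt T$ bits per block, the probability of any overflow is $o(1/T)$, uniformly over $\Theta$. Node $i$ sends at most $CN_i/K+o(T)$ bits to each host. For small $c_0$ and large $T$, this traffic uses at most half of each budget, including the rounding of flows to whole bits.

Each product in (3) is now available at the host of its time index. The hosts round their partial sums to multiples of $1/T$ and add them along a spanning tree. The root forms (3) without $\xi$ and computes $\tilde B$, using $0$ if $\hat\Gamma$ is singular. It projects each column onto the ball of radius $\kappa$ and broadcasts the result to precision $1/T$.

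For fixed $K$ and $p$, these last steps take $O(\log T)$ bits per edge and add $o(1/T)$ to the risk. As in the preceding proof, Lemma C.1 gives total risk at most $Cg(m/T)\sum_i1/a_i$. For constant $a$, it gives worst-node risk at most $Cgm/(Ta_1)$. These are the claimed bounds. ∎
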